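\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ut}{u_{\theta}}
\newcommand{\utt}{u_{\theta(t)}}
\newcommand{\barTheta}{\bar{\Theta}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for Control-based\\ Approximation of Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gaby and Ye on approximating solution operators of semi-linear evolution equations by steering the parameters of a neural network. The main observation is that their $H^1$ error bound needs only an $L^2$ bound on the residual. The network then comes from the Arzel\`a--Ascoli theorem, the control field from a partition of unity, and the error bound from one linear energy identity. The diffusion may degenerate, the domain is any bounded open set, and the growth constant is independent of the accuracy. We measure the initial error in $H^1$, as the original proof does, and show that the $L^2$ condition printed in the original statement is insufficient.
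\end{abstract}

\section{Introduction}
\label{sec:intro}

An evolution partial differential equation (PDE) $\partial_t u=F[u]$ must often be solved for many initial values. One way to share the work is to represent the solution by a network $\ut$ and to learn a single vector field $V_\xi$ on its parameters. Each new initial value then costs one fit and one integration of $\dot\theta=V_\xi(\theta)$ \cite{gyz,gy}.

The main theorem of Gaby and Ye \cite[Theorem 2]{gy} justifies this method for second-order semi-linear equations. For an accuracy $\varepsilon$ and an initial error $\varepsilon_0\ge\varepsilon$, it provides one field $V_\xi$ such that
\begin{equation}
\label{eq:gy}
\|\utt-u^*(\cdot,t)\|_{H^1}\le\sqrt2\,(\varepsilon_0+2\varepsilon t)\,e^{4Ct}
\end{equation}
for all compactly supported solutions $u^*$ in a Sobolev ball, while $\theta(t)$ remains in the parameter set. Their proof makes the PDE residual small in $H^1$. We observe that the approximate and exact solutions are both bounded in $W^{2,\infty}$ in their setting, so all derivatives can be moved from the residual onto the error. Our contributions are the following.
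\begin{enumerate}
\item We prove \eqref{eq:gy} from one identity for a linear equation. This replaces the nine-term expansion in \cite{gy}. Neither $F[u]$ nor the residual is differentiated.
\item We obtain the network from two finite nets and the field from a weighted average of constant vectors. This removes the space-time approximation, the time-dependent biases, the Sobolev approximation theorem \cite{deryck} and the convergence analysis of gradient descent used in \cite{gy}.
\item We get a constant $C$ independent of $\varepsilon$, under fewer assumptions on $F$. Our network satisfies the boundary conditions by construction.
\end{enumerate}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:method} fixes the setting. Section \ref{sec:theory} proves the main theorem and compares it with the statement in \cite{gy}, including one necessary correction (Remark \ref{rmk:initial}). Section \ref{sec:conclusion} concludes. The two existence results are proved in the appendices.

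\section{Related Work}
\label{sec:related}

\paragraph{Error bounds for evolving parameterizations}
Combining a residual bound, a one-sided Lipschitz condition and Gr\"onwall's inequality is standard; see \cite[Proposition 3.1]{flln} and \cite[Theorem 3.1]{rp}. An $L^2$ estimate of this kind for semi-linear heat equations is \cite[Proposition 2]{zcvp}. These results are a posteriori: they do not provide a network whose residual is small.

\paragraph{Learning solution operators by parameter control}
The framework is due to Gaby, Ye and Zhou \cite{gyz}; see also the exposition in \cite{ye}. They assume that the tangent spaces of the model approximate $F[\ut]$ in $L^2$, and they deduce that a control field exists. Their Example 3.2 verifies this assumption for a linear basis, under a decay hypothesis on the coefficients of $F[u]$. It then passes to networks whose hidden weights vary in a small open set. Gaby and Ye \cite{gy} derive the tangent condition by approximating $g+tF[g]$ in space and time, and they establish the $H^1$ estimate. We know of no other proof of their theorem.

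\paragraph{Differences between our proof and existing ones}
What we add is the reduction of the $H^1$ theorem to an $L^2$ residual, after which classical tools suffice. Appendix \ref{appx:A} follows the pattern of \cite[Example 3.2]{gyz}, with compactness in place of the decay hypothesis. Such uses of compactness in operator learning go back to \cite{chen}, and the density argument is the usual one for radial basis functions \cite{park}. Proposition \ref{prop:field} is essentially \cite[Proposition 3.4]{gyz}. We reprove it by combining the finite cover of \cite[Lemma 3.3]{gyz} with the partition of unity familiar from selection theorems \cite{michael}. The cancellation in our energy identity is Rellich's \cite{rellich}, and it also appears in \cite[(18)]{gy}. Beyond textbook analysis, the only result we use without proof is the classical universal approximation theorem, stated in Appendix \ref{appx:B}.

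\section{Proposed Approach}
\label{sec:method}

\subsection{The equation and its parameterization}

Let $\Omega\subset\Rbb^d$ be nonempty, bounded and open. We consider
\begin{equation}
\label{eq:pde}
\partial_t u=F[u]:=a(x)\Delta u+f(x,u,\nabla u)\quad\text{in }\Omega\times(0,T],\qquad a=\sigma^2/2\ge0 .
\end{equation}
A solution $u^*$ is approximated by $\utt$, where $\theta(t)\in\Rbb^m$ solves
\begin{equation}
\label{eq:ode}
\dot\theta(t)=V_\xi(\theta(t)).
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$, and $\|w\|_{H^1}^2=\|w\|_2^2+\|\nabla w\|_2^2$. The norms of $W^{k,\infty}$ and $C^k$ are the largest sup norm of a partial derivative of order at most $k$. The boundary conditions $w=0$ and $\nabla w=0$ are understood as $w\in H^2_0(\Omega)$, the closure of $C_c^\infty(\Omega)$ in $H^2(\Omega)$.

\subsection{The residual of a control field}

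The residual of a parameter velocity $\alpha\in\Rbb^m$ at $\theta$ is the function
\[
r(\theta,\alpha):=\nabla_\theta\ut\cdot\alpha-F[\ut].
\]
Along \eqref{eq:ode}, the chain rule gives $\partial_t\ut=F[\ut]+r(\theta,V_\xi(\theta))$. We will test the equation for the error $w$ against $Aw$, where $A:=1-\Delta$. This operator is symmetric on $H_0^2(\Omega)$, and
\begin{equation}
\label{eq:A}
\langle w,Aw\rangle=\|w\|_{H^1}^2\qquad\text{for } w\in H^2_0(\Omega).
\end{equation}
The residual therefore enters only through the $L^2$ pairing $\langle r,Aw\rangle$.

\section{Theoretical Advances}
\label{sec:theory}

\begin{definition}[Sobolev balls]
Let $SB(\Omega,L,k)$ be the closed ball of radius $L$ about $0$ in $W^{k,\infty}(\Omega)$, and put $B_R:=SB(\Omega,R,2)\cap H^2_0(\Omega)$.
\end{definition}

\begin{assumption}
\label{assump:operator}
In \eqref{eq:pde}, $a\in W^{1,\infty}(\Omega)$, and $f(x,u,p)$, $\partial_uf$ and $\partial_pf$ are Lipschitz on $\Omega\times\Rbb\times\Rbb^d$.
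\end{assumption}

Under this assumption $F$ is Lipschitz from $H^2(\Omega)$ to $L^2(\Omega)$.

\begin{definition}[Model]
\label{def:model}
An $(R,\delta)$-model consists of a bounded open set $\Theta\subset\Rbb^m$ and a $C^1$ map $\theta\mapsto\ut\in H^2(\Omega)$, defined near $\barTheta$, such that
\[
\ut\in B_R\quad\text{and}\quad\inf_{\alpha\in\Rbb^m}\|r(\theta,\alpha)\|_2<\delta\qquad\text{for every }\theta\in\barTheta .
\]
\end{definition}

The next two results provide a model and a field. They are proved in Appendices \ref{appx:A} and \ref{appx:B}.

\begin{theorem}
\label{thm:model}
Under Assumption \ref{assump:operator}, for all $L,\delta>0$ there is a $(2L,\delta)$-model such that
\begin{enumerate}
\item[(i)] $\ut$ is a feed-forward network, and $\theta$ is the vector of all its weights and biases;
\item[(ii)] each compactly supported $g\in SB(\Omega,L,4)$ satisfies $\|\ut-g\|_{H^1}<\delta$ for some $\theta\in\Theta$.
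\end{enumerate}
\end{theorem}

\begin{proposition}
\label{prop:field}
Under Assumption \ref{assump:operator}, every $(R,\delta)$-model admits a $\tanh$ network $V_\xi:\Rbb^m\to\Rbb^m$ with $\|r(\theta,V_\xi(\theta))\|_2<\delta$ for all $\theta\in\barTheta$.
\end{proposition}

It remains to specify the solutions. We use the integrated form of \eqref{eq:pde}, which includes classical solutions.

\begin{assumption}
\label{assump:solution}
For each $t\in[0,T]$, the function $u^*(t)=u^*(\cdot,t)$ lies in $SB(\Omega,L,2)$, has compact support in $\Omega$, and satisfies $u^*(t)=u^*(0)+\int_0^tF[u^*(s)]\,ds$ in $L^2(\Omega)$.
\end{assumption}

\begin{theorem}[Main theorem]
\label{thm:main}
Let Assumption \ref{assump:operator} hold, let $R\ge L>0$ and $\varepsilon_0\ge\varepsilon>0$, and set
\[
M:=2(d+1)R\,|\Omega|^{1/2},\qquad\delta:=\min\{\varepsilon,\ \varepsilon^2/(2M)\}.
\]
There is a constant $C>0$, depending only on $F$ and $R$, for which the following hold.
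\begin{enumerate}
\item[(i)] Every $(R,\delta)$-model admits a neural field $V_\xi$ such that, for every $u^*$ as in Assumption \ref{assump:solution}, every solution of \eqref{eq:ode}, and every $t\in[0,T]$ with $\theta([0,t])\subset\barTheta$,
\begin{equation}
\label{eq:main}
\|\utt-u^*(t)\|_{H^1}^2\le\big(\|u_{\theta(0)}-u^*(0)\|_{H^1}^2+\varepsilon^2t\big)\,e^{2Ct}.
\end{equation}
In particular, \eqref{eq:gy} holds whenever $\|u_{\theta(0)}-u^*(0)\|_{H^1}\le\sqrt2\,\varepsilon_0$.
\item[(ii)] For $R=2L$ there is such a model, given by a feed-forward network, in which every such $u^*$ with $u^*(0)\in SB(\Omega,L,4)$ has an initial parameter $\theta(0)\in\Theta$ with $\|u_{\theta(0)}-u^*(0)\|_{H^1}<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Theorem \ref{thm:model}. For (i), take $V_\xi$ from Proposition \ref{prop:field}, and work on an interval starting at $0$ on which $\theta(t)\in\barTheta$. Put $w=\utt-u^*(t)$ and $r=r(\theta(t),V_\xi(\theta(t)))$. Both $\utt$ and $u^*(t)$ lie in $B_R$, so $w\in H^2_0(\Omega)$ and $\|Aw\|_2\le M$. The map $t\mapsto w(t)\in L^2(\Omega)$ is Lipschitz, and for almost every $t$,
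\begin{equation}
\label{eq:linear}
\partial_tw=a\Delta w+b\cdot\nabla w+cw+r,\qquad
(c,b):=\int_0^1(\partial_uf,\partial_pf)(x,\,u^*+sw,\,\nabla u^*+s\nabla w)\,ds .
\end{equation}
Here $u^*+sw\in B_R$, and $\partial_uf,\partial_pf$ are bounded and Lipschitz. Hence $a,b,c$ are bounded in $W^{1,\infty}(\Omega)$ in terms of $F$ and $R$.

We now use the identity
\begin{multline}
\label{eq:identity}
\langle a\Delta w+b\cdot\nabla w+cw,\,Aw\rangle=-\int_\Omega a(\Delta w)^2\,dx\\
+\int_\Omega\Big[(b\cdot\nabla w+cw)w-\nabla\big((a-c)w\big)\cdot\nabla w+\sum_{i,j}\partial_jb_i\,\partial_iw\,\partial_jw-\tfrac12(\nabla\cdot b)|\nabla w|^2\Big]dx .
\end{multline}
For $w\in C_c^\infty(\Omega)$, it follows by expanding the left side and integrating $(a-c)w\Delta w$ and $-(b\cdot\nabla w)\Delta w$ by parts. The latter is integrated twice, using $\sum_j\partial_jw\,\partial_{ij}w=\frac12\partial_i|\nabla w|^2$. With $a,b,c$ held fixed, the identity extends to $H^2_0(\Omega)$ by density. The first term on the right is nonpositive, and the bracket is a quadratic form in $(w,\nabla w)$ with bounded coefficients. So \eqref{eq:identity} is at most $C\|w\|_{H^1}^2$ for some $C=C(F,R)>0$.

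Let $E(t)=\|w(t)\|_{H^1}^2$. By \eqref{eq:A} and symmetry, $E(s)-E(t)=\langle w(s)-w(t),\,Aw(s)+Aw(t)\rangle$, so $E$ is Lipschitz. As $s\to t$, $Aw(s)$ tends to $Aw(t)$ in distributions and is bounded in $L^2$, so it converges weakly in $L^2$. Thus, for almost every $t$,
\begin{equation}
\label{eq:energy}
\dot E=2\langle\partial_tw,Aw\rangle\le2CE+2\langle r,Aw\rangle\le2CE+2\delta M\le2CE+\varepsilon^2 .
\end{equation}
Gr\"onwall's inequality gives \eqref{eq:main}. Since $\varepsilon\le\varepsilon_0$, we have $2\varepsilon_0^2+\varepsilon^2t\le2(\varepsilon_0+2\varepsilon t)^2$, and \eqref{eq:gy} follows.
\end{proof}

\begin{remark}[The initial error]
\label{rmk:initial}
Our condition on $\theta(0)$ is just \eqref{eq:gy} at $t=0$, so it cannot be weakened. It is also the condition used in the last step of the proof in \cite{gy}. The statement printed there asks only for $\|u_{\theta(0)}-u^*(0)\|_2\le\varepsilon_0$, and in that form it is false.

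Indeed, take $\Omega=(0,1)$, $F=0$ and $L=1$. Choose a small oscillating $g\in C_c^\infty(\Omega)$ with $\|g\|_{W^{4,\infty}}\le\frac12$ and $\|g\|_{H^1}>6\|g\|_2$. Let $\varepsilon=\|g\|_2$ and $\varepsilon_0=2\varepsilon$. Whatever the model, a fit of the zero datum with $\|u_{\theta(0)}\|_2\le\varepsilon$ meets the printed condition for both stationary solutions $0$ and $g$. Applying \eqref{eq:gy} to both at $t=0$ would give $\|g\|_{H^1}\le4\sqrt2\,\|g\|_2$, a contradiction.

Under the $L^2$ condition alone, \eqref{eq:main} remains valid, and \eqref{eq:A} bounds its initial term by $M\varepsilon_0$.
\end{remark}

\begin{remark}[The other hypotheses]
The proof in \cite{gy} also relies on the regularity of $a$ (its Assumption 1 and equation (12)), on the boundary conditions for $\ut$ (its equations (15) and (18)), and on a $W^{2,\infty}$ bound for $\ut$ over $\barTheta$ (its constant $M_u$). We do not need its conditions on $\partial_xf$ or on $F$ in higher Sobolev spaces, nor the restriction $L>\varepsilon$.

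Our argument also covers the fields considered there, which satisfy $\|r\|_{H^1}\le\varepsilon$. For these, $2\langle r,Aw\rangle\le2\varepsilon\|w\|_{H^1}\le\varepsilon^2+E$, so \eqref{eq:energy} gives \eqref{eq:main} with $C+\frac12$ in place of $C$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The $H^1$ bound of Gaby and Ye follows from compactness, convexity and one linear energy identity. It needs the residual only in $L^2$, which is the norm used in their training loss. Their auxiliary results for operators of general order and stronger residual norms are not needed for it, and we have not reproved them. As in \cite{gy}, the theorem gives no bound on the size of the networks and no lower bound on the time that $\theta(t)$ spends in $\barTheta$. Both would be needed for a quantitative theory in high dimensions.

\appendix

\section{Proof of Theorem \ref{thm:model}}
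\label{appx:A}

\begin{proof}
\emph{Bumps.} Let $\rho(s)=\max\{s,0\}^4$, a $C^3$ function. Call $\psi_{y,h}(x)=\rho\big(h^4-\sum_i(x_i-y_i)^4\big)$, with $h>0$, a \emph{bump} if its support lies in $\Omega$. The span $\Ncal$ of the bumps is dense in $C_c^3(\Omega)$ for the $C^3$ norm, and hence also in $L^2(\Omega)$. Indeed, for $g\in C^3_c(\Omega)$ the mollifications $\int g(y)\psi_{y,h}\,dy\big/\!\int\psi_{0,h}\,dx$ tend to $g$ in $C^3$ as $h\to0$. For fixed small $h$, their Riemann sums lie in $\Ncal$ and converge in $C^3$ by uniform continuity.

\emph{Two finite nets.} Let $K=\{g\in C_c^3(\Omega):\|g\|_{C^3}\le L\}$. This set contains every compactly supported $g\in SB(\Omega,L,4)$. Also $\Ncal\cap K$ is dense in $K$, as one sees by approximating $\lambda g$ with $\lambda\uparrow1$. By the Arzel\`a--Ascoli theorem, applied to extensions by zero, $K$ is totally bounded in $C^2$ and so in $H^2(\Omega)$. Hence $F[K]$ is totally bounded in $L^2(\Omega)$. Choose a finite $\delta/2$-net for $K$ in $H^1$ from $\Ncal\cap K$, and a finite $\delta/2$-net for $F[K]$ in $L^2$ from $\Ncal$. Let $\psi_1,\dots,\psi_n$ be linearly independent bumps whose span $X$ contains both nets.

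\emph{The network.} With $\rho$ acting componentwise, let
\[
\ut(x)=\beta^\top\rho(z_\theta(x)),\qquad z_\theta(x)=W_2\,\rho(W_1x+\gamma_1)+\gamma_2,\qquad\theta=(\beta,W_1,\gamma_1,W_2,\gamma_2),
\]
with hidden layers of widths $2dn$ and $n$. Since $s^4=\rho(s)+\rho(-s)$, one choice of the hidden parameters makes the components of $z_\theta$ the quartics that define $\psi_1,\dots,\psi_n$. Then $\ut=\sum_j\beta_j\psi_j$. Let $S$ be the set of all $\theta$ with these hidden parameters and with $\ut\in K$. It is compact because the $\psi_j$ are independent. Each $\theta\in S$ satisfies
\[
z_\theta<0\ \text{ componentwise on }\partial\Omega,\qquad\|\ut\|_{C^2(\bar\Omega)}<2L,\qquad\inf_\alpha\|r(\theta,\alpha)\|_2<\delta .
\]
The last inequality holds because the derivatives $\partial_{\beta_j}\ut=\psi_j$ span $X$, which contains the second net.

The network is $C^3$ in $(x,\theta)$, so $\theta\mapsto\ut$ is $C^1$ into $H^2(\Omega)$ and all three conditions are open in $\theta$. They therefore hold on the closure of some bounded open set $\Theta\supset S$. The first makes $\ut$ vanish near $\partial\Omega$, so we have a $(2L,\delta)$-model. Finally, $\{\ut:\theta\in S\}=X\cap K$ contains the first net, which proves (ii).
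\end{proof}

\section{Proof of Proposition \ref{prop:field}}
\label{appx:B}

We use the universal approximation theorem in this form \cite[Theorem 2]{hornik}: on a compact subset of $\Rbb^m$, every continuous real function is a uniform limit of $\tanh$ networks with one hidden layer.

\begin{proof}
For $\alpha\in\Rbb^m$, the function $\chi_\alpha(\theta)=\max\{\delta-\|r(\theta,\alpha)\|_2,\,0\}$ is continuous on $\barTheta$. At each point some $\chi_\alpha$ is positive. By compactness there are $\alpha_1,\dots,\alpha_N$ with $\sum_i\chi_{\alpha_i}>0$ on $\barTheta$. The field
\[
V(\theta)=\frac{\sum_i\chi_{\alpha_i}(\theta)\,\alpha_i}{\sum_i\chi_{\alpha_i}(\theta)}
\]
is continuous. Since $\alpha\mapsto\|r(\theta,\alpha)\|_2$ is convex, $\|r(\theta,V(\theta))\|_2<\delta$ at each point, and so its maximum over $\barTheta$ is less than $\delta$. As $\nabla_\theta\ut$ is bounded in $L^2$ on $\barTheta$, the same is true for every field uniformly close enough to $V$. Universal approximation, applied to each component, gives such a field $V_\xi$.
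\end{proof}

\begin{thebibliography}{99}

\bibitem{chen}
T.~Chen and H.~Chen.
Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems.
\emph{IEEE Trans. Neural Networks}, 6:911--917, 1995.

\bibitem{deryck}
T.~De~Ryck, S.~Lanthaler, and S.~Mishra.
On the approximation of functions by tanh neural networks.
\emph{Neural Networks}, 143:732--750, 2021.

\bibitem{flln}
M.~Feischl, C.~Lasser, C.~Lubich, and J.~Nick.
Regularized dynamical parametric approximation.
arXiv:2403.19234, 2024.

\bibitem{gy}
N.~Gaby and X.~Ye.
Approximation of solution operators for high-dimensional PDEs.
arXiv:2401.10385, 2024.

\bibitem{gyz}
N.~Gaby, X.~Ye, and H.~Zhou.
Neural control of parametric solutions for high-dimensional evolution PDEs.
arXiv:2302.00045, 2023.

\bibitem{hornik}
K.~Hornik.
Approximation capabilities of multilayer feedforward networks.
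\emph{Neural Networks}, 4:251--257, 1991.

\bibitem{michael}
E.~Michael.
Continuous selections. I.
\emph{Ann. of Math.}, 63:361--382, 1956.

\bibitem{park}
J.~Park and I.~W. Sandberg.
Universal approximation using radial-basis-function networks.
\emph{Neural Computation}, 3:246--257, 1991.

\bibitem{rp}
M.~Raviola and B.~Peherstorfer.
Dirac--Frenkel dynamics with inertia for nonlinearly parametrized solutions of evolution problems.
arXiv:2606.24769, 2026.

\bibitem{rellich}
F.~Rellich.
Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral.
\emph{Math. Z.}, 46:635--636, 1940.

\bibitem{ye}
X.~Ye.
Mathematical foundations of deep learning.
arXiv:2603.18387, 2026.

\bibitem{zcvp}
H.~Zhang, Y.~Chen, E.~Vanden-Eijnden, and B.~Peherstorfer.
Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations.
arXiv:2404.01145, 2024.

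\end{thebibliography}

\end{document}
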